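\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\vb}[1]{\mathbf{#1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Asymptotic Error Formula for\\
Chain-of-Thought in In-Context Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a linear attention model of in-context regression, chain-of-thought (CoT) amounts to iterating a learned preconditioned gradient step. Takanami and Pehlevan found the exact high-dimensional generalization error of this iteration at every depth, by a non-rigorous cavity calculation with thirty order parameters. We give a short and complete proof of their formula. A coupling shows that the learned preconditioner is, up to a vanishing error, a symmetric matrix plus conditionally Gaussian noise. Gaussian integration by parts then gives two scalar linear equations, and their solution is the formula. The argument treats all ridge strengths at once and uses only textbook facts about Gaussian matrices.
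\end{abstract}

\section{Introduction}

Chain-of-thought (CoT) lets a model spend test-time computation on intermediate steps before it answers~\cite{wei}. In-context weight prediction for linear regression is one of the few settings where the effect of these steps can be calculated. Each step updates an estimate of the regression weight, using a matrix learned in pretraining~\cite{huang,javanmard}.

Takanami and Pehlevan~\cite{TP} studied this model when the dimension, the context length and the number of pretraining tasks grow proportionally. Their main result~\cite[Result~1]{TP} expresses the error at every depth through an explicit two-point generating function, and their account of saturation and overthinking is built on it. The derivation embeds the problem in a $4D\times4D$ block matrix and introduces thirty order parameters. Four cavity calculations reduce these to twelve coupled equations, which are then solved in the ridgeless case. The authors note that several steps are not justified rigorously.

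The difficulty is that the learned matrix is a non-symmetric quotient of two dependent, non-Gaussian sample matrices. We remove it before forming any resolvent. Pretraining is a linear regression whose input--target pairs are rotation invariant, and such pairs can be coupled closely to Gaussian ones. For Gaussian pairs the regression residual is independent of the input. The residual therefore enters the learned matrix linearly, and can be integrated by parts.

The paper contributes the following.
\begin{itemize}
\item We prove \cite[Result~1]{TP} for the original model, including the existence of the limit and the convergence of the expected error (Section~\ref{sec:result}).
\item The proof needs no block matrix, cavity argument or system of order parameters. The two-point function comes from one linear equation for the test context and one for the pretraining noise (Appendix~\ref{app:main}).
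\item For positive ridge strength, the same lines give the generating function in terms of one scalar fixed-point equation, in place of twelve equations (Section~\ref{sec:result}).
\item The decay law for infinitely many tasks, \cite[Theorem~1]{TP}, follows as a corollary (Section~\ref{sec:scaling}).
\end{itemize}

\section{Related Works}

\paragraph{Solvable models of CoT and in-context learning.}
Linear regression is a standard test case for in-context learning~\cite{garg}, and its proportional limit for linear attention was analyzed in~\cite{lu}. The weight-prediction model of CoT comes from~\cite{huang,javanmard}. The formula proved here, and the reduction of the error to a generating function, are due to~\cite{TP}. A sequel~\cite{TP2} treats a different model, with CoT supervision during training. We know of no derivation of the formula other than the one in~\cite{TP}.

\paragraph{Two-point functions of random matrices.}
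Each of our two linear equations has a close precedent. Ahmadian, Fumarola and Miller~\cite[Eqs.~(2.22)--(2.25)]{AFM} summed ladder diagrams to find the two-resolvent function of a fixed matrix plus structured Gaussian noise, and our Eq.~\eqref{eq:noise} is a case of their formula. Atanasov et al.~\cite[Section~4]{atanasov} derived, also by diagrams, two-point equivalents for a symmetric matrix times a Wishart matrix. Our Eq.~\eqref{eq:context} is the analogue for a non-symmetric matrix. We prove both equations directly from Schwinger--Dyson identities, a standard tool of free probability~\cite{voiculescu,guionnet}, and we include the proof of those identities.

The coupling rests on the classical Gram--Schmidt (Bartlett) decomposition of a Gaussian matrix~\cite{muirhead}. Gaussian descriptions of a learned attention matrix also appear for other in-context models~\cite{gu}. Our contribution is to show that the learned matrix of~\cite{TP} has the form studied in~\cite{AFM}, and to obtain a short rigorous proof from this.

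\section{Model}

We use the model of~\cite{TP}, written in terms of the update that its attention layer computes. Throughout, $\tr:=D^{-1}\Tr$ for square matrices of any size, and $\|\cdot\|$ is the Euclidean or operator norm.

\paragraph{Training data.}
Task $\mu=1,\dots,M$ has a weight $\vb w_\mu\sim\mathcal N(0,I_D)$, inputs $X_\mu\in\mathbb R^{D\times L}$ with $\mathcal N(0,1/D)$ entries, and noise $\boldsymbol\epsilon_\mu\sim\mathcal N(0,\sigma^2I_L)$, all independent. Its labels are $\vb y_\mu=X_\mu^\top\vb w_\mu+\boldsymbol\epsilon_\mu$.

\paragraph{Training objective.}
Given a context $(X,\vb y)$, the layer with parameter $A\in\mathbb R^{D\times D}$ performs the update
\begin{equation}\label{eq:update}
\hat{\vb w}\mapsto\hat{\vb w}-\tfrac DL\,A\,(XX^\top\hat{\vb w}-X\vb y).
\end{equation}
One step from zero on task $\mu$ returns $A\vb v_\mu$, where $\vb v_\mu:=\frac DLX_\mu\vb y_\mu$. Pretraining minimizes $\frac1M\sum_\mu\|\vb w_\mu-A\vb v_\mu\|^2+\frac\lambda2\|A\|_F^2$. If $V$ and $W$ have columns $\vb v_\mu$ and $\vb w_\mu$, the minimizer is
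\[
A^*=BC^{-1},\qquad B=\tfrac1MWV^\top,\qquad C=\tfrac1MVV^\top+\tfrac\lambda2I .
\]

\paragraph{Inference and evaluation.}
Draw a fresh pair $(\vb w,X)$ with labels $\vb y=X^\top\vb w$, and put $S=XX^\top$. CoT iterates \eqref{eq:update} with $A^*$ from $\hat{\vb w}_0=0$, so $\vb w-\hat{\vb w}_t=(I-\frac DLA^*S)^t\vb w$. Averaging over $\vb w$ gives the error at depth $t$:
\begin{equation}\label{eq:error}
\mathcal E_t:=\tfrac1D\E\|\vb w-\hat{\vb w}_t\|^2
=\E\tr\Bigl[\bigl(I-\tfrac DLA^*S\bigr)^t\bigl(I-\tfrac DLSA^{*\top}\bigr)^t\Bigr].
\end{equation}

\paragraph{High-dimensional limit.}
We let $D\to\infty$ with $L/D\to\alpha\in(0,\infty)$ and $M/D\to\tau\in(0,\infty)$, keeping $t$, $\sigma^2\ge0$ and $\lambda\ge0$ fixed. When $\lambda=0$ we take $\tau>1$. This is implicit in~\cite{TP}, since $C$ is then singular for $\tau<1$ and the ridgeless formula is undefined at $\tau=1$.

\section{Exact error of test-time CoT at finite depth}
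\label{sec:result}

Let $\nu_\tau$ be the Marchenko--Pastur law
\[
\nu_\tau(dx)=(1-\tau)_+\,\delta_0(dx)
+\frac{\tau\sqrt{(x_+-x)(x-x_-)}}{2\pi x}\,\mathbf 1_{[x_-,x_+]}(x)\,dx,
\qquad x_\pm=(1\pm\tau^{-1/2})^2,
\]
and define
\[
c=1+\frac{1+\sigma^2}{\alpha},\qquad
a(x)=\frac{x}{cx+\lambda/2},\qquad
b(x)=\frac{\sqrt{(c-1)x/\tau}}{cx+\lambda/2}.
\]
Parts (i) and (iii) below are \cite[Result~1]{TP}. Part (ii) identifies the limit for every $\lambda$.

\begin{theorem}\label{thm:main}
\textup{(i)} For $(u,v)$ in a neighborhood of the origin, $\tr[(I-uA^*S)^{-1}(I-vSA^{*\top})^{-1}]$ converges in probability to a deterministic analytic function $F(u,v)$. Each of its Taylor coefficients converges in $L^1$ to that of $F$, and for every $t$,
\begin{equation}\label{eq:main}
\lim_{D\to\infty}\mathcal E_t=\sum_{p=0}^t\sum_{q=0}^t\binom tp\binom tq
\Bigl(-\frac1\alpha\Bigr)^{p+q}\frac{\partial_u^p\partial_v^qF(0,0)}{p!\,q!}.
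\end{equation}
\textup{(ii)} The function $g(u):=F(u,0)$ is the unique power series satisfying
\begin{equation}\label{eq:g}
g(u)=\int\frac{d\nu_\tau}{1-\omega(u)a},\qquad\text{where}\quad
\omega(u)=u\,(\alpha-1+g(u)).
\end{equation}
With $\omega=\omega(u)$ and $\tilde\omega=\omega(v)$, put
\[
H_0=\int\frac{d\nu_\tau}{(1-\omega a)(1-\tilde\omega a)},\qquad
H_1=\int\frac{\omega\tilde\omega\,b^2\,d\nu_\tau}{(1-\omega a)(1-\tilde\omega a)}.
\]
Then
\begin{equation}\label{eq:F}
F(u,v)=\frac{\alpha H_0}{(\alpha+g(u)+g(v)-1)(1-H_1)-H_0}.
\end{equation}
\textup{(iii)} For $\lambda=0$,
\begin{equation}\label{eq:F0}
F(u,v)=\frac{\alpha\,g(u)\,g(v)}
{\alpha-(g(u)-1)(g(v)-1)\Bigl[1+\frac{1+\sigma^2}{\alpha(\tau-1)}\bigl(\alpha+g(u)+g(v)-1\bigr)\Bigr]},
\end{equation}
where
\begin{equation}\label{eq:g0}
g(u)=\frac{c+u(1-\alpha)-\sqrt{(c+u(1-\alpha))^2-4cu}}{2u}.
\end{equation}
\end{theorem}

Appendix~\ref{app:main} contains the whole proof. Its starting point is that, up to a vanishing operator norm,
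\[
A^*\approx A:=a(Q)+J\,b(Q),
\]
where $Q$ is a Wishart matrix and $J$ is an independent matrix with i.i.d.\ Gaussian entries. At $\lambda=0$ the first term is $I/c$, so CoT is plain gradient descent perturbed by a frozen noise matrix.

Let $H$ be the limit of $\tr[(I-\omega A)^{-1}(I-\tilde\omega A^\top)^{-1}]$, the two-point function of $A$ alone. Integrating by parts in the test inputs $X$, and then in $J$, gives
\begin{align}
F&=H+\tfrac1\alpha\bigl(H-g(u)-g(v)+1\bigr)F,\label{eq:context}\\
H&=H_0+H_1H.\label{eq:noise}
\end{align}
Eliminating $H$ gives \eqref{eq:F}.

\section{Test-time scaling law in the population limit}
\label{sec:scaling}

As $\tau\to\infty$ the noise term disappears, and the error becomes a single Marchenko--Pastur integral. This recovers \cite[Theorem~1]{TP}; see Appendix~\ref{app:cor}.

\begin{corollary}\label{cor}
Let $\lambda=0$ and $\alpha>1$. As $t\to\infty$,
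\[
\lim_{\tau\to\infty}\lim_{D\to\infty}\mathcal E_t\asymp t^{-3/2}\gamma^{2t},
\qquad \gamma=\frac{2\sqrt\alpha+\sigma^2}{\alpha+1+\sigma^2}.
\]
The rate satisfies $\gamma^2\sim4/\alpha$ when $\alpha\to\infty$ with $\sigma^2=o(\sqrt\alpha)$.
\end{corollary}

\section{Conclusion}

The error formula of~\cite{TP} holds as a theorem, and it follows from the Gaussian form of the learned matrix and two linear equations. These equations also explain its shape. The factor $\alpha+g(u)+g(v)-1$ comes from the test context. The coefficient $(1+\sigma^2)/(\alpha(\tau-1))$ is the noise-to-signal ratio of the ridgeless learned matrix, measured in squared Frobenius norm.

\paragraph{Limitations.}
The coupling uses the isotropy of the model, and $t$ is fixed as $D\to\infty$. We do not address Results~2 and~3 of~\cite{TP}, which concern $t\to\infty$ at finite $\tau$ and are deduced there from \eqref{eq:F0} under a further assumption on its singularities.

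\begin{thebibliography}{99}
\bibitem{wei} J.~Wei et al. Chain-of-thought prompting elicits reasoning in large language models. \emph{NeurIPS}, 2022.
\bibitem{huang} J.~Huang, Z.~Wang and J.~D. Lee. Transformers learn to implement multi-step gradient descent with chain of thought. \emph{ICLR}, 2025.
\bibitem{javanmard} A.~Javanmard, B.~Mirzasoleiman and V.~Mirrokni. Understanding the role of training data in test-time scaling. \emph{ICLR}, 2026.
\bibitem{TP} K.~Takanami and C.~Pehlevan. An asymptotic theory of chain-of-thought in in-context learning. arXiv:2606.03217, 2026.
\bibitem{garg} S.~Garg, D.~Tsipras, P.~Liang and G.~Valiant. What can transformers learn in-context? A case study of simple function classes. \emph{NeurIPS}, 2022.
\bibitem{lu} Y.~M. Lu, M.~Letey, J.~A. Zavatone-Veth, A.~Maiti and C.~Pehlevan. Asymptotic theory of in-context learning by linear attention. \emph{PNAS} 122, 2025.
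\bibitem{TP2} K.~Takanami and C.~Pehlevan. How does chain-of-thought supervision teach models to reason? A theoretical analysis. arXiv:2611.01740, 2026.
\bibitem{AFM} Y.~Ahmadian, F.~Fumarola and K.~D. Miller. Properties of networks with partially structured and partially random connectivity. \emph{Phys. Rev. E} 91:012820, 2015. arXiv:1311.4672.
\bibitem{atanasov} A.~Atanasov, B.~Bordelon, J.~A. Zavatone-Veth, C.~Paquette and C.~Pehlevan. Two-point deterministic equivalence for stochastic gradient dynamics in linear models. arXiv:2502.05074, 2025.
\bibitem{voiculescu} D.~Voiculescu. Limit laws for random matrices and free products. \emph{Invent. Math.} 104:201--220, 1991.
\bibitem{guionnet} A.~Guionnet. Free analysis and random matrices. \emph{Japan. J. Math.} 11:33--68, 2016.
\bibitem{muirhead} R.~J. Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.
\bibitem{gu} H.~Gu, Y.~Xu and L.~Zdeborov\'a. In-context learning of single-index targets: comparing kernel and feature learners. arXiv:2610.01712, 2026.
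\bibitem{DS} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, 317--366, 2001.
\bibitem{HMT} N.~Halko, P.-G. Martinsson and J.~A. Tropp. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. \emph{SIAM Review} 53:217--288, 2011.
\bibitem{MP} V.~A. Marchenko and L.~A. Pastur. Distribution of eigenvalues for some sets of random matrices. \emph{Math. USSR-Sbornik} 1:457--483, 1967.
\end{thebibliography}

\newpage
\appendix
\begin{center}\LARGE\textbf{Appendix}\end{center}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Appendix~\ref{app:coupling} puts the learned matrix in Gaussian form, and Appendix~\ref{app:rules} proves two trace identities and part (i). Appendices~\ref{app:context} and~\ref{app:noise} derive \eqref{eq:context} and \eqref{eq:noise}, which give part (ii). Appendix~\ref{app:ridgeless} sets $\lambda=0$.

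\subsection{Preliminaries}

Call a random scalar or matrix $Y$ \emph{bounded} if $\limsup_D\E\|Y\|^k<\infty$ for every $k$. Write $Y\approx Y'$ if $\E\|Y-Y'\|^k\to0$ for every $k$. For quantities attached to a task, both definitions include a maximum over $\mu\le M$ inside the expectation.

Among bounded quantities, $\approx$ respects sums, products (by H\"older's inequality) and square roots of nonnegative scalars. It respects inversion when both inverses are bounded, because $Y^{-1}-Y'^{-1}=Y^{-1}(Y'-Y)Y'^{-1}$. A maximum over tasks multiplies an $L^k$ norm by at most $M^{1/k}$, so a per-task error of order $D^{-1/2}$ in every $L^k$ is $\approx0$. In particular, $\chi^2_m/m\approx1$ and $m/\chi^2_m\approx1$ when $m$ is proportional to $D$.

We use three standard facts. Let $G\in\mathbb R^{D\times M}$ have i.i.d.\ $\mathcal N(0,1)$ entries, and let $Q=GG^\top/M$.
\begin{itemize}
\item[(F1)] For $s\ge1$, we have $\mathbb P(\|G\|\ge\sqrt D+\sqrt M+s)\le e^{-s^2/2}$ \cite[Theorem~II.13]{DS}. If $M\ge D+4$, the pseudoinverse satisfies $\mathbb P\bigl(\|G^\dagger\|\ge\frac{e\sqrt M}{M-D+1}\,s\bigr)\le s^{-(M-D+1)}$ \cite[Proposition~10.4]{HMT}. Hence $G/\sqrt D$ is bounded, and so is $Q^{-1}$ when $\tau>1$. Their norms also stay below a constant with probability tending to one.
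\item[(F2)] The spectral distribution of $Q$ converges weakly, in probability, to $\nu_\tau$~\cite{MP}. For $\tau>1$, $\int x^{-1}d\nu_\tau=\tau/(\tau-1)$.
\item[(F3)] A polynomial $f$ of i.i.d.\ $\mathcal N(0,1/D)$ variables $\xi_i$ satisfies $\E[\xi_if]=D^{-1}\E[\partial_if]$ (integration by parts) and $\operatorname{Var}f\le D^{-1}\E\|\nabla f\|^2$ (the Poincar\'e inequality).
\end{itemize}

\subsection{Gaussian form of the learned matrix}
\label{app:coupling}

\begin{lemma}\label{lem:coupling}
On an enlarged probability space there are $Q$ as above and $J\in\mathbb R^{D\times D}$ with i.i.d.\ $\mathcal N(0,1/D)$ entries, such that $Q,J,X$ are independent and
\[
A^*\approx A:=P+JN,\qquad P:=a(Q),\quad N:=b(Q).
\]
\end{lemma}

\begin{proof}
\emph{Inner products within a task.}
Drop the index $\mu$ in this paragraph, and let $\rho=\|\vb w\|/\sqrt D\approx1$. Then $X^\top\vb w=\rho\vb h$ with $\vb h\sim\mathcal N(0,I_L)$ independent of $\vb w$. So $\vb y=\rho\vb h+\boldsymbol\epsilon$, which gives $\vb h^\top\vb y/L\approx1$ and $\|\vb y\|^2=(\rho^2+\sigma^2)\chi^2_L$. Given $\vb w$, the part of $X$ orthogonal to $\vb w$ is independent of $\vb y$. Splitting $\vb v=\frac DLX\vb y$ along $\vb w$ and its orthogonal complement therefore gives
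\[
\frac{\vb w^\top\vb v}D=\rho\,\frac{\vb h^\top\vb y}L\approx1,\qquad
\frac{\|\vb v\|^2}D=\Bigl(\frac{\vb h^\top\vb y}L\Bigr)^2
+(\rho^2+\sigma^2)\frac{\chi^2_L}L\,\frac{\chi^2_{D-1}}L\approx c .
\]
The last summand also shows that $D/\|\vb v\|^2$ is bounded.

\emph{Coupling.}
By Gram--Schmidt, $[\vb v\ \vb w]=\sqrt D\,UT$, where $U$ has two orthonormal columns and $T$ is upper triangular with positive diagonal. By the inner products above, $1/T_{11}$ is bounded and
\[
T\approx\begin{pmatrix}\sqrt c&1/\sqrt c\\0&\sqrt{1-1/c}\end{pmatrix}.
\]
The law of $[\vb v\ \vb w]$ is invariant under orthogonal maps of $\mathbb R^D$, so $U$ is uniform and independent of $T$. A standard Gaussian $D\times2$ matrix decomposes in the same way. Its triangular factor $T'$ has entries $\chi_D$, $\mathcal N(0,1)$, $\chi_{D-1}$ divided by $\sqrt D$, so $T'^{-1}\approx I$. For each task, draw such a $T'$ independently and set $[\vb g\ \vb z]=\sqrt D\,UT'$. This pair is standard Gaussian, and $[\vb v\ \vb w]=[\vb g\ \vb z]\,T'^{-1}T$. Collecting the tasks as columns, we obtain independent standard Gaussian matrices $G,Z$ with
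\[
V=G\Delta_1,\qquad W=G\Delta_2+Z\Delta_3 .
\]
Here the $\Delta_i$ are diagonal, $\Delta_1\approx\sqrt c\,I$, $\Delta_2\approx I/\sqrt c$, $\Delta_3\approx\sqrt{1-1/c}\,I$, and $\Delta_1^{-1}$ is bounded.

\emph{The quotient.}
By (F1),
\[
B\approx Q+\sqrt{c-1}\,ZG^\top/M,\qquad C\approx cQ+\tfrac\lambda2I .
\]
Both sides of the second relation have bounded inverses. This is clear for $\lambda>0$, and for $\lambda=0$ it follows from $\|C^{-1}\|\le\|\Delta_1^{-1}\|^2\|Q^{-1}\|$ and (F1). Given $G$, the rows of $ZG^\top/M$ are i.i.d.\ $\mathcal N(0,Q/M)$. We may thus write this matrix as $\sqrt{D/M}\,JQ^{1/2}$ with $J$ independent of $G$. Then $BC^{-1}\approx a(Q)+Jb(Q)$. The construction does not involve the test inputs.
\end{proof}

\subsection{Trace identities and reduction to the generating function}
\label{app:rules}

A \emph{word} is a product, possibly empty, of the letters $P,N,S,J,J^\top$. All words are bounded by (F1). A sum over $Y=Y_1SY_2$ runs over the occurrences of $S$ in $Y$, and likewise for other letters.

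\begin{lemma}\label{lem:rules}
For every word $Y$ there is a constant $\varphi(Y)$ with $\tr Y\approx\varphi(Y)$. These constants satisfy $\varphi(P^iN^j)=\int a^ib^j\,d\nu_\tau$ and
\begin{align}
\varphi(JY)&=\sum_{Y=Y_1J^\top Y_2}\varphi(Y_1)\,\varphi(Y_2),\label{eq:ruleJ}\\
\varphi(SY)&=\alpha\,\varphi(Y)+\sum_{Y=Y_1SY_2}\varphi(Y_1)\,\varphi(SY_2).\label{eq:ruleS}
\end{align}
\end{lemma}

\begin{proof}
Since words are bounded, convergence in probability suffices for $\approx$. Words in the commuting letters $P,N$ are covered by (F1) and (F2).

For the other words, write $S=XX^\top$ and let $\E'$ denote expectation given $Q$. The gradient of $\tr Y$ in $J$ or $X$ is $D^{-1}$ times a bounded matrix. The Poincar\'e inequality gives $\E(\tr Y-\E'\tr Y)^2=O(D^{-2})$, so $\tr Y\approx\E'\tr Y$.

Let $\Xi$ be $J$ or $X^\top$, and let $K$ be a product of $P,N,J,J^\top,X,X^\top$ such that $\Xi K$ is square. Integration by parts gives
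\[
\E'\tr(\Xi K)=\frac1{D^2}\sum_{i,j}\E'\frac{\partial K_{ji}}{\partial\Xi_{ij}}
=\sum_{K=K_1\Xi^\top K_2}\E'[\tr K_1\tr K_2]
+\frac1D\sum_{K=K_1\Xi K_2}\E'\tr(K_1K_2^\top),
\]
and the last term is $\approx0$. Taking $(\Xi,K)=(J,Y)$ and $(\Xi,K)=(X^\top,YX)$ yields
\begin{align*}
\tr(JY)&\approx\sum_{Y=Y_1J^\top Y_2}\E'[\tr Y_1\tr Y_2],\\
\tr(SY)&\approx\frac LD\,\E'\tr Y+\sum_{Y=Y_1SY_2}\E'[\tr Y_1\tr(SY_2)].
\end{align*}
Up to cyclic shifts and transposition, every word containing $S$, $J$ or $J^\top$ has the form $JY$ or $SY$. Each word on the right has fewer of these letters, so induction proves the lemma.
\end{proof}

\paragraph{Proof of part (i).}
The two lemmas give
\[
\tr[(A^*S)^p(SA^{*\top})^q]\approx f_{pq}:=\varphi\bigl((AS)^p(SA^\top)^q\bigr),
\]
where $\varphi$ is extended linearly. By (F1) and Lemma~\ref{lem:coupling}, there is a constant $k_0$ such that $\|A^*S\|\le k_0$ with probability tending to one. Hence $|f_{pq}|\le k_0^{p+q}$, and for $|u|,|v|<1/k_0$ the Neumann series of the resolvent trace converges in probability to $F(u,v):=\sum f_{pq}u^pv^q$. Expanding \eqref{eq:error} by the binomial theorem gives \eqref{eq:main}.

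\subsection{Averaging over the test context}
\label{app:context}

What remains is algebra. We treat the letters as noncommuting symbols and apply $\varphi$ coefficientwise to formal power series in $u,v$. It is invariant under cyclic shifts and transposition, and \eqref{eq:ruleJ} and \eqref{eq:ruleS} extend by linearity. A tilde denotes transposition together with the exchange $u\leftrightarrow v$. Define
\[
R=(1-uAS)^{-1},\qquad \omega=\frac{\alpha u}{1-u\varphi(RA)},\qquad r=(1-\omega A)^{-1},\qquad H=\varphi(r\tilde r).
\]
Then $F=\varphi(R\tilde R)$ and $g(u)=\varphi(R)$. We will see that this $\omega$ is the one in \eqref{eq:g}.

Singling out one factor in a geometric series leaves a copy of the series on each side. Thus $R$ splits at $S$ as $(uRA)\,S\,(R)$. For any series $Y$, rule \eqref{eq:ruleS} gives
\[
\varphi(SRY)=\alpha\varphi(RY)+u\varphi(RA)\varphi(SRY)+\sum_{Y=Y_1SY_2}\varphi(RY_1)\varphi(SY_2).
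\]
By the definition of $\omega$, this rearranges to
\[
\varphi\bigl((uS-\omega)RY\bigr)=\frac\omega\alpha\sum_{Y=Y_1SY_2}\varphi(RY_1)\varphi(SY_2).
\]
Replace $Y$ by $YrA$, noting that $rA$ contains no $S$. Since $R-r=rA(uS-\omega)R$ and $\omega rA=r-1$, we obtain
\begin{equation}\label{eq:masterS}
\varphi\bigl((R-r)Y\bigr)=\frac1\alpha\sum_{Y=Y_1SY_2}\varphi(RY_1)\,\varphi\bigl(SY_2(r-1)\bigr).
\end{equation}

If $Y$ contains no $S$, the sum is empty. So $\varphi(RY)=\varphi(rY)$, and by transposition $\varphi(\tilde RY)=\varphi(\tilde rY)$. In particular, $\varphi(r)=g(u)$, $\varphi(r\tilde R)=H$ and $\omega\varphi(RA)=g(u)-1$. The last identity turns the definition of $\omega$ into $\omega=u(\alpha-1+g(u))$.

Now take $Y=\tilde R=(1-vSA^\top)^{-1}$. It splits with $Y_1=\tilde R$ and $SY_2=vSA^\top\tilde R=\tilde R-1$, so \eqref{eq:masterS} reads
\[
F-H=\tfrac1\alpha F\,\varphi\bigl((\tilde R-1)(r-1)\bigr)=\tfrac1\alpha F\,\bigl(H-g(u)-g(v)+1\bigr).
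\]
This is \eqref{eq:context}.

\subsection{Averaging over the pretraining noise}
\label{app:noise}

Let $r_0=(1-\omega P)^{-1}$, so that $r-r_0=\omega\,rJNr_0$. Since $r$ contains no $J^\top$, rule \eqref{eq:ruleJ} gives
\begin{equation}\label{eq:masterJ}
\varphi\bigl((r-r_0)Y\bigr)=\omega\,\varphi(JNr_0Yr)
=\omega\sum_{Y=Y_1J^\top Y_2}\varphi(Nr_0Y_1)\,\varphi(Y_2r).
\end{equation}

If $Y$ involves only $P$ and $N$, the sum is empty. So $\varphi(rY)=\varphi(r_0Y)$, and by transposition $\varphi(\tilde rY)=\varphi(\tilde r_0Y)$. In particular $g(u)=\varphi(r_0)$, which is \eqref{eq:g}. That equation determines $g$, because the coefficient of $u^k$ on its right side involves only lower coefficients of $g$.

Now take $Y=\tilde r=(1-\tilde\omega P-\tilde\omega NJ^\top)^{-1}$. It splits with $Y_1=\tilde\omega\tilde rN$ and $Y_2=\tilde r$, so \eqref{eq:masterJ} reads
\[
H-\varphi(r_0\tilde r_0)=\omega\tilde\omega\,\varphi(N^2r_0\tilde r_0)\,H .
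\]
By Lemma~\ref{lem:rules}, this says $H-H_0=H_1H$, which is \eqref{eq:noise}. The two equations give
\[
F=\frac{\alpha H}{\alpha+g(u)+g(v)-1-H},\qquad H=\frac{H_0}{1-H_1},
\]
where the denominators have nonzero constant terms $\alpha$ and $1$. This proves \eqref{eq:F} and part (ii).

\subsection{Explicit solution for $\lambda=0$}
\label{app:ridgeless}

Here $a=1/c$, and by (F2),
\[
\kappa:=c^2\int b^2\,d\nu_\tau=\frac{c-1}{\tau-1}=\frac{1+\sigma^2}{\alpha(\tau-1)} .
\]
Write $g=g(u)$ and $\tilde g=g(v)$. Equation \eqref{eq:g} becomes $g=(1-\omega/c)^{-1}$, that is,
\[
c\,(g-1)=\omega g=ug\,(\alpha-1+g).
\]
The root of this quadratic with $g(0)=1$ is \eqref{eq:g0}. Moreover, $H_0=g\tilde g$ and $H_1=\kappa\,\omega g\,\tilde\omega\tilde g/c^2=\kappa(g-1)(\tilde g-1)$. Since $g+\tilde g-1-g\tilde g=-(g-1)(\tilde g-1)$, the denominator of \eqref{eq:F} equals
\[
\alpha-(g-1)(\tilde g-1)\bigl[1+\kappa(\alpha+g+\tilde g-1)\bigr].
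\]
This is \eqref{eq:F0}, and Theorem~\ref{thm:main} is proved. \qed

\section{Proof of Corollary~\ref{cor}}
\label{app:cor}

The Taylor coefficients of \eqref{eq:F0} are polynomials in $\kappa$, and $\kappa\to0$ as $\tau\to\infty$. At $\kappa=0$, formula \eqref{eq:F0} is what Appendices~\ref{app:rules}--\ref{app:ridgeless} give for $P=I/c$ and $N=0$, that is, for $A=I/c$. By (F1) and (F2), applied to $\frac DLS$, the double limit is therefore $\int(1-x/c)^{2t}\,\nu_\alpha(dx)$.

As in~\cite{TP}, we estimate this integral at the spectral edge. Substitute $\alpha x=1+\alpha-2\sqrt\alpha\,y$. Since $\alpha>1$, the law $\nu_\alpha$ is supported away from zero, so the integral is comparable to
\[
\int_{-1}^1\Bigl(\frac{\sigma^2+2\sqrt\alpha\,y}{\alpha+1+\sigma^2}\Bigr)^{2t}\sqrt{1-y^2}\,dy .
\]
The range $y<0$ contributes no more than the range $y>0$. On the latter, put $y=1-s/t$ and $\theta=2\sqrt\alpha/(2\sqrt\alpha+\sigma^2)\in(0,1]$. The integral is then comparable to
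\[
\gamma^{2t}\,t^{-3/2}\int_0^t(1-\theta s/t)^{2t}\sqrt s\,ds .
\]
By dominated convergence, the last integral tends to $\int_0^\infty e^{-2\theta s}\sqrt s\,ds\in(0,\infty)$. The statement about $\gamma^2$ is immediate from its definition. \qed

\end{document}
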